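# High-Dimensional Knockoffs Inference for Time Series without Near Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time series knockoffs inference (TSKI) of Chi, Fan, Ing and Lv controls the false discovery rate (FDR) up to the total variation distance between each subsample and an i.i.d. sample. In high dimensions this distance can be close to one even under very weak serial dependence. We prove a more general bound, in which serial dependence enters only through how much the other rows reveal about the order of one variable–knockoff pair. It requires neither $\beta$-mixing nor a Markov property, and it involves the dimension $p$ only through logarithms. For Gaussian series we give a matching lower bound, which determines the optimal subsampling gap under both short and long memory. For Markov data and statistics built from noisy additive scores, a gap of order $\log\log(np)$ suffices in high-dimensional linear and generalized linear autoregressions.

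*Key words*: Model-X knockoffs; Time series; High dimensionality; FDR control; Subsampling; Long memory; E-values

## 1 Introduction

An economist looking for the drivers of inflation may have hundreds of persistent series and only a few years of monthly data. Model-X knockoffs [1, 4] control the FDR without a model for the response, but they assume independent rows. Chi, Fan, Ing and Lv [6] extended them to time series. Their TSKI procedure divides the $n$ rows into $q+1$ interleaved subsamples of size about $N=n/(q+1)$, runs a knockoff filter on each, and combines the results through e-values.

The main theorem of [6] charges, for each subsample, its total variation (TV) distance from an i.i.d. sample. For geometrically $\beta$-mixing Markov chains the total charge is at most $C_0n\rho^q$. That paper takes $q=\lceil(\log n)^{1+c}\rceil$ with $c>0$ and leaves the optimal $q$ open. The choice matters because each filter sees only a fraction $1/(q+1)$ of the data.

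The TV distance accumulates dependence over all $p$ coordinates. A false discovery, however, requires that a single column be told apart from its knockoff. We use this distinction to obtain three results.

1. Theorem 1 contains the main theorem of [6] as a special case. It also allows the TV term to be dropped, at the price of a factor $1+O(\theta\sqrt{N\log(np)})$. Here $\theta$ is a local coefficient, which does not grow with $p$ in our examples, apart from a logarithm.
2. Theorem 2 removes $\sqrt N$ from the cost of serial dependence for a class of score statistics.
3. Theorem 3 gives matching upper and lower thresholds for Gaussian series. If correlations decay as $\rho^h$ and $p$ is polynomial in $n$, the critical gap for unrestricted statistics is $\log n/\{2\log(1/\rho)\}+O(1)$. Under polynomial decay TSKI remains valid in settings where the TV bound is trivial for every useful $q$.

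### 1.1 Related work

The closest result is Theorem 1 of [6], which combines the robustness theory of [2], the knockoff e-values of [15, 19], and blocking [20]. Theorem 3 of [6] bounds the FDR through the joint likelihood ratio of a dependent sample, but does not estimate that ratio under dependence. The sequential knockoffs of [14] also rely on coupling whole subsamples with independent ones. The robustness results in [9, 10] are asymptotic and assume i.i.d. rows. Shi and Shah [17] test a single Granger-type null asymptotically, under conditions on regression estimates. In conformal prediction, Barber and Pananjady [3] make the related point that approximate symmetry can replace approximate independence.

Our proofs borrow several ideas. Lemma 1 is the leave-one-out argument of [2, 15], with an additive error as in [11]. Hiding the order of variable–knockoff pairs, and using their likelihood ratio as a statistic, appear in [12, 18]. The square-root accumulation in Lemma 2 is the mechanism behind advanced composition in differential privacy [8]. Lemma 3 adapts the forward–backward martingale decomposition of [13], and Proposition 1 uses Dobrushin's coupling [7].

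### 1.2 Notation

Assume $n,p\ge3$ and $0\le q<n$, and put
$$N=\lceil n/(q+1)\rceil,\qquad L=3\log(np).$$
We write $|\cdot|$ for the Euclidean norm, $\|X\|_L=(\mathbb E|X|^L)^{1/L}$, and $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{op}$. For $w\in\mathbb R^p$, $w^{(j)}$ is $w$ with the sign of its $j$th entry reversed. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 2 Robust time series knockoffs inference under local dependence

We observe $(Y_t,\boldsymbol x_t)\in\mathbb R\times\mathbb R^p$ for $t=1,\dots,n$. Feature $j$ is null, written $j\in\mathcal H_0$, if $X_{tj}$ and $Y_t$ are independent given the other coordinates $\boldsymbol x_{t,-j}$. For a selected set $\widehat S$, let $\mathrm{FDP}=\#(\widehat S\cap\mathcal H_0)/(\#\widehat S\vee1)$ and $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$.

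### 2.1 A brief review of TSKI

Given the data, knockoffs $\widetilde{\boldsymbol x}_t$ are drawn independently from a kernel $\kappa(\boldsymbol x_t,\cdot)$. Call $\boldsymbol z_t=(Y_t,\boldsymbol x_t,\widetilde{\boldsymbol x}_t)$ a row. For $k=1,\dots,q+1$, subsample $k$ consists of the rows indexed by $H_k=\{t\le n:t\equiv k \bmod (q+1)\}$. Its law is denoted by $P_k$.

From subsample $k$ we compute $W^k\in\mathbb R^p$ with the sign-flip property: swapping column $j$ with its knockoff turns $W^k$ into $(W^k)^{(j)}$. The rule may depend on $k$ and on independent randomness. For $\tau_1\in(0,1)$, define
$$T(w)=\min\Big\{t\in\{|w_l|:w_l\neq0\}:\frac{1+\#\{l:w_l\le-t\}}{\#\{l:w_l\ge t\}\vee1}\le\tau_1\Big\},\qquad e_j(w)=\frac{p\,\mathbf 1\{w_j\ge T(w)\}}{1+\#\{l:w_l\le-T(w)\}},$$
with $\min\emptyset=\infty$. Let $\bar e_j=(q+1)^{-1}\sum_ke_j(W^k)$, ordered as $\bar e_{(1)}\ge\dots\ge\bar e_{(p)}$. At target level $\tau^*\in(0,1)$, TSKI returns
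$$\widehat S=\{j:\bar e_j\ge p/(\tau^*\widehat k)\},\qquad\widehat k=\max\{i:\bar e_{(i)}\ge p/(\tau^*i)\},$$
or the empty set if there is no such $i$.

### 2.2 FDR control by TSKI

Let $o_{tj}$ be row $t$ with the pair $\{X_{tj},\widetilde X_{tj}\}$ left unordered. The missing information is the sign $B_{tj}$ of $X_{tj}-\widetilde X_{tj}$, with ties decided by independent fair coins. For $t\in H_k$, put
$$a_{tj}=\mathbb E(B_{tj}\mid o_{tj}),\qquad m_{tj}=\mathbb E\big(B_{tj}\mid o_{tj},\ \boldsymbol z_s:s\in H_k\setminus\{t\}\big).$$

**Condition 1.** The pairs $(Y_t,\boldsymbol x_t)$ are identically distributed, and $\kappa$ is fixed independently of the data.

**Condition 2.** For each $j\in\mathcal H_0$, $|a_{tj}|<1$ almost surely.

Condition 2 is the one-row version of the equal-support assumption in [6]. We need no joint density across time, so lagged covariates are allowed.

The error of the knockoff generator is measured by
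$$\ell_{tj}=\log\frac{1+a_{tj}B_{tj}}{1-a_{tj}B_{tj}},\qquad\widehat{\mathrm{KL}}{}^k_j=\sum_{t\in H_k}\ell_{tj},\qquad\delta=\max_{j\in\mathcal H_0}\|\ell_{1j}\|_L.$$
If $(\boldsymbol x_t,\widetilde{\boldsymbol x}_t)$ has a density and $j$ is null, then $\ell_{tj}$ is the log ratio of that density before and after swapping pair $j$. This is the summand used in [2, 6], and it vanishes for exact knockoffs. In this notation, Theorem 1 of [6] states that
$$\mathrm{FDR}\le\inf_{\varepsilon>0}\Big[\tau^*e^\varepsilon+\sum_kP_k^\pi\big(\max_{j\in\mathcal H_0}\widehat{\mathrm{KL}}{}_j^k>\varepsilon\big)\Big]+\sum_kd_{TV}(P_k,P_k^\pi),\tag{1}$$
where $P_k^\pi$ is the law of i.i.d. rows. (The maximum in [6] runs over all features.)

**Definition 1.** The *local dependence coefficient* is
$$\theta=\max_{j\in\mathcal H_0}\max_{t\le n}\Big\|\frac{m_{tj}-a_{tj}}{1-|a_{tj}|}\Big\|_L.$$
We write $\theta(Q)$ for its value when the subsamples have laws $Q=(Q_1,\dots,Q_{q+1})$.

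In absolute value, this ratio is the largest relative change in the conditional probabilities of $B_{tj}=\pm1$ caused by revealing the rest of the subsample.

**Theorem 1.** *Assume Conditions 1–2. For each $k$, let $Q_k$ be any law for subsample $k$ under which every row is distributed as $\boldsymbol z_1$. If $\theta(Q)\sqrt{NL}\le c$, then for all knockoff statistics,*
$$\mathrm{FDR}\le\inf_{\varepsilon\ge0}\Big[\tau^*e^\varepsilon(1+\Delta)+\sum_kQ_k\big(\max_{j\in\mathcal H_0}\widehat{\mathrm{KL}}{}_j^k>\varepsilon\big)\Big]+\sum_kd_{TV}(P_k,Q_k),\tag{2}$$
*where $\Delta=C\theta(Q)\sqrt{NL}+C(np)^{-1}\mathbf 1\{\theta(Q)>0\}$.*

Taking $Q_k=P_k^\pi$ gives $\Delta=0$ and recovers (1). Taking $Q_k=P_k$ removes the TV term and leads to the following bound.

**Corollary 1.** *Under Conditions 1–2, if $(\theta+\delta)\sqrt{NL}\le c$, then*
$$\mathrm{FDR}\le\tau^*\big\{1+C(\theta+\delta)\sqrt{NL}\big\}+C/(np).$$

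Section 3 shows that the power of $N$ multiplying $\theta$ cannot be lowered for unrestricted statistics. It disappears for the following class.

**Definition 2 (Score statistics).** Let $s_1,\dots,s_p$ be fixed $\mathbb R^d$-valued functions of a row, with $|s_j|\le1$. Suppose that $s_j$ changes sign when pair $j$ is swapped and is unchanged when any other pair is swapped. With independent $G^k_j\sim N(0,I_d)$, put
$$U_j^k=N^{-1/2}\sum_{t\in H_k}s_j(\boldsymbol z_t)+\sigma G_j^k.$$
A *score statistic* $W^k$ is any function of $U_1^k,\dots,U_p^k$ and of the subsample with all pairs unordered, such that negating $U_j^k$ turns $W^k$ into $(W^k)^{(j)}$.

**Example 1.** For data in $[0,1]$, take $s_j=(Y-y_0)(X_j-\widetilde X_j)$ with $y_0\in[0,1]$. The sum $\sum_t(Y_t-y_0)(X_{tj}+\widetilde X_{tj})$ is a function of the unordered pairs. Together with $U_j^k$, it gives noisy inner products of the response with column $j$ and with its knockoff. The class therefore includes perturbed marginal covariance differences. It also includes Lasso coefficient differences computed from these inner products and a fixed swap-invariant Gram matrix, as in [5].

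**Condition 3.** The process $\{(Y_t,\boldsymbol x_t)\}$ is a Markov chain.

This holds if $\{\boldsymbol x_t\}$ is Markov and $Y_t$ is a function of $\boldsymbol x_{t+1}$, which is the setting of Corollary 2 of [6].

**Theorem 2.** *Assume Conditions 1–3, and run TSKI with score statistics and $L/N\le\sigma^2\le1$. Put*
$$\varepsilon_0=\frac{\theta L}{\sigma^2}+\frac{\delta\sqrt{NL}}{\sigma}.$$
*If $\varepsilon_0\le1$, then $\mathrm{FDR}\le\tau^*\{1+C\varepsilon_0+C/(np)\}$.*

The Lasso with the sample Gram matrix and random forests fall under Theorem 1 but not Theorem 2. Neither theorem removes the need for an accurate generator chosen independently of the data.

### 2.3 Stationary processes with small local dependence

**Example 2 (Generalized linear autoregression).** Let $\nu$ be a probability measure on $[0,1]$ with cumulant generating function $\psi$, and let $\{\boldsymbol x_t\}$ be stationary. Given the past, the coordinates $X_{t+1,l}$ are independent with $\nu$-densities
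$$u\mapsto\exp\{u\eta_{tl}-\psi(\eta_{tl})\},\qquad\eta_{tl}=A_{l0}+\sum_{j=1}^pA_{lj}X_{tj}.$$
The response is $Y_t=X_{t+1,1}$. All row and column sums of $(|A_{lj}|)_{l,j\ge1}$ are at most $\alpha$, where $\rho:=\alpha/2+\alpha^2/16\in(0,1)$. Logistic autoregressions on networks are a special case.

**Example 3 (Gaussian series).** Let $\{(Y_t,\boldsymbol x_t)\}$ be centered, stationary and Gaussian. Let $\widetilde{\boldsymbol x}_t$ be a linear function of $\boldsymbol x_t$ plus independent centered Gaussian noise, with $\mathrm{Cov}(\boldsymbol z_t)$ nonsingular. Let $r(h)$ bound the correlation between any linear function of $(Y_0,\boldsymbol x_0)$ and any linear function of $(Y_h,\boldsymbol x_h)$. Define the $N\times N$ matrix $R$ by
$$R_{ii}=0,\qquad R_{ii'}=r\big(|i-i'|(q+1)\big)\quad(i\ne i').$$

**Proposition 1.** *(a) In Example 2, under Conditions 1–2, $\theta\le C\rho^q$ for all $q\ge2$.*

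*(b) In Example 3 with exact knockoffs, $\theta\le6L\|R\|_{op}$ whenever $\|R\|_{op}\le1/2$.*

If $r(h)=C_0\rho^h$, then $\|R\|_{op}\le2C_0\rho^{q+1}/(1-\rho)$. This applies to a Gaussian ARX model in state form $\boldsymbol x_{t+1}=A\boldsymbol x_t+\text{noise}$, provided $\|A^h\|_{op}=O(\rho^h)$ and $\mathrm{Cov}(\boldsymbol x_t)$ has bounded condition number. Substituting Proposition 1 into Theorem 2 gives the following.

**Corollary 2.** *Consider Example 2, or Example 3 with Condition 3 and $r(h)=C_0\rho^h$, for fixed $C_0$ and $\rho\in(0,1)$. Use exact knockoffs and score statistics with*
$$\sigma^2=1/L,\qquad q=\lceil4\log L/\log(1/\rho)\rceil.$$
*If $n\to\infty$ and $N\ge L^2$, then $\mathrm{FDR}\le\tau^*\{1+O(1/L)\}$.*

Each filter now uses on the order of $n/\log\log(np)$ rows, and the added noise vanishes.

## 3 Optimal subsampling under Gaussian time series models

In Example 3, define
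$$\Gamma=\|R\|_F\sqrt{\log p}+\|R\|_{op}\log p,\qquad\delta_0^2=\tfrac12\max_{j\in\mathcal H_0}\mathbb E\,\ell_{1j}.$$
For the lower bound we use the *product model*. Its covariates are $p$ independent stationary Gaussian series with unit variance, autocorrelation function $r\ge0$, and nonsingular finite-dimensional laws. The responses and all knockoff entries are independent $N(0,1)$ variables, independent of the covariates. The knockoffs are then exact and every feature is null.

**Theorem 3.** *(a) In Example 3, put $\Gamma'=\Gamma+\delta_0(\sqrt{N\log p}+\log p)$. If $\Gamma'\le1/2$, then for all knockoff statistics,*
$$\mathrm{FDR}\le\tau^*(e^{32\Gamma'}+2/p).$$

*In (b) and (c), consider the product model with $p\to\infty$ and fixed $\tau_1,\tau^*$, and take $R$ of order $\lfloor n/(q+1)\rfloor$.*

*(b) If $\Gamma\to\infty$ and $q+1\le p^{1-\zeta}$ for a fixed $\zeta>0$, then there are knockoff statistics for which $\mathrm{FDR}\to1$.*

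*(c) If $p\|R\|_F^2\to\infty$, then $d_{TV}(P_k,P_k^\pi)\to1$ for every $k$, so (1) is asymptotically trivial.*

With exact knockoffs, $\Gamma$ thus marks the boundary of validity. The TV bound behaves as if $\log p$ in the first term of $\Gamma$ were $p$.

To illustrate, let $p\asymp n^K$ with $K\ge1$, and let $q+1\le n/2$.

- If $r(h)=\rho^h$, then $\|R\|_F^2\asymp N\rho^{2q}$ and $\|R\|_{op}\asymp\rho^q$.
- If $r(h)=(1+h)^{-\gamma}$ with $\gamma>1/2$, then $\|R\|_F^2\asymp N(q+1)^{-2\gamma}$ and $\|R\|_{op}\le2(q+1)^{-\gamma}\sum_{i\le N}i^{-\gamma}$.
- If instead $0<\gamma<1/2$, both norms are of order $Nn^{-\gamma}$.

Theorem 3 then gives the following thresholds.

| $r(h)$ | Critical gap $q^*$ | Bound (1) is trivial |
|---|---|---|
| $\rho^h$ | $\dfrac{\log n}{2\log(1/\rho)}$ | for $q\le K'q^*$, with any fixed $K'<K+1$ |
| $(1+h)^{-\gamma}$, $\gamma>1/2$ | $(n\log n)^{1/(2\gamma+1)}$ | for all $q$, if $K>2\gamma$ |
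| $(1+h)^{-\gamma}$, $\gamma<1/2$ | $n^{1-\gamma}\log n$ | for all $q$ |

In the first row, the FDR is asymptotically controlled if $q-q^*\to\infty$, and it can tend to one if $q-q^*\to-\infty$. In the other rows the corresponding conditions are $q/q^*\to\infty$ and $q/q^*\to0$. For Gaussian series and unrestricted statistics, this answers the question of the optimal $q$ raised in [6]. We do not claim that the gap in Corollary 2 is optimal for score statistics.

## References

1. Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43.
2. Barber, R. F., Candès, E. J. and Samworth, R. J. (2020). Robust inference with knockoffs. *Ann. Statist.* 48.
3. Barber, R. F. and Pananjady, A. (2026). Predictive inference for time series: why is split conformal effective despite temporal dependence?
4. Candès, E. J., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *JRSS B* 80.
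5. Chen, Z., He, Z., Chu, B. B., Gu, J., Morrison, T., Sabatti, C. and Candès, E. J. (2024). Controlled variable selection from summary statistics only? A solution via GhostKnockoffs and penalized regression. Preprint.
6. Chi, C.-M., Fan, Y., Ing, C.-K. and Lv, J. High-dimensional knockoffs inference for time series data. arXiv:2112.09851, version of November 2024.
7. Dobrushin, R. L. (1970). Prescribing a system of random variables by conditional distributions. *Theory Probab. Appl.* 15.
8. Dwork, C., Rothblum, G. N. and Vadhan, S. (2010). Boosting and differential privacy. *FOCS*.
9. Fan, Y., Gao, L. and Lv, J. (2023). ARK: robust knockoffs inference with coupling. Preprint.
10. Fan, Y., Gao, L., Lv, J. and Xu, X. (2025). Asymptotic FDR control with model-X knockoffs: is moments matching sufficient? arXiv:2502.05969.
11. Ignatiadis, N., Wang, R. and Ramdas, A. (2024). Asymptotic and compound e-values: multiple testing and empirical Bayes. arXiv:2409.19812.
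12. Li, S., Sesia, M., Romano, Y., Candès, E. J. and Sabatti, C. (2022). Searching for robust associations with a multi-environment knockoff filter. *Biometrika* 109.
13. Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.
14. Ma, T., Zhu, J., Cai, H., Qi, Z., Chen, Y., Shi, C. and Laber, E. B. (2023). Sequential knockoffs for variable selection in reinforcement learning. arXiv:2303.14281.
15. Ren, Z. and Barber, R. F. (2024). Derandomised knockoffs: leveraging e-values for false discovery rate control. *JRSS B* 86.
16. Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22.
17. Shi, J. and Shah, R. D. (2026). Conditional independence testing in time series. arXiv:2609.20772.
18. Spector, A. and Fithian, W. (2022). Asymptotically optimal knockoff statistics via the masked likelihood ratio. Preprint.
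19. Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *JRSS B* 84.
20. Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22.

# Supplementary Material

When $k$ and $j\in\mathcal H_0$ are fixed, we drop them from the notation and number the rows of the subsample consecutively. Sums over $t$ then have at most $N$ terms. The $\sigma$-field $\mathcal O$ is generated by all the $o_t$ and by any auxiliary randomness other than $G_j^k$. Thus $m_t=\mathbb E(B_t\mid\mathcal O,B_s:s\ne t)$. The lemmas used below are proved in Section B.

## A Proofs of Theorems 1–3, Corollary 1, and Proposition 1

### A.1 Proof of Theorem 1

Fix $k$ and $j\in\mathcal H_0$, and work under $Q_k$. Given $\mathcal O$, let $\phi(b)\in[0,1]$ and $\mathrm{KL}(b)$ be the values of $e_j(W^k)/p$ and $\widehat{\mathrm{KL}}{}_j^k$ when the sign vector is $b$. Reversing all signs swaps column $j$, so $\phi(-B)=e_j((W^k)^{(j)})/p$.

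Given $\mathcal O$, let $B^\circ$ have independent $\pm1$ entries with means $a_t$. The probabilities of $B^\circ=b$ and $B^\circ=-b$ have ratio $e^{\mathrm{KL}(b)}$. Therefore
$$\mathbb E\big[\phi(B^\circ)\mathbf 1\{\mathrm{KL}(B^\circ)\le\varepsilon\}\big]\le e^\varepsilon\,\mathbb E\phi(-B^\circ).$$
Applying Lemma 2 on each side gives
$$\mathbb E\big[\phi(B)\mathbf 1\{\mathrm{KL}(B)\le\varepsilon\}\big]\le e^\varepsilon\Big[\big\{1+C\theta(Q)\sqrt{NL}\big\}\mathbb E\phi(-B)+Ce^{-L}\Big].$$
The last term is absent if $\theta(Q)=0$.

Let $F_k=\tau^*p^{-1}\sum_{j\in\mathcal H_0}e_j(W^k)$. Summing over $j$ and using Lemma 1(i), we get
$$\mathbb E_{Q_k}\min\Big\{1,\frac{F_k}{q+1}\Big\}\le\frac{\tau^*e^\varepsilon(1+\Delta)}{q+1}+Q_k\big(\max_{j\in\mathcal H_0}\widehat{\mathrm{KL}}{}_j^k>\varepsilon\big).$$
The variable on the left lies in $[0,1]$ and depends on the data only through subsample $k$. Passing from $Q_k$ to $P_k$ therefore adds at most $d_{TV}(P_k,Q_k)$. By Lemma 1(ii) and $\mathrm{FDP}\le1$, we have $\mathrm{FDP}\le\sum_k\min\{1,F_k/(q+1)\}$. Summing over $k$ proves (2). ∎

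### A.2 Proof of Corollary 1

Take $Q_k=P_k$. Write $\ell_t=B_t\lambda_t$, where $\lambda_t=2\operatorname{artanh}a_t$ is $\mathcal O$-measurable, and put $v=e^2N\delta^2$. Minkowski's inequality gives $\|\sum_t\lambda_t^2\|_{L/2}\le N\delta^2$. Hence $\sum_t\lambda_t^2\le v$ except with probability $e^{-L}$.

Since $a_t\lambda_t\le\lambda_t^2/2$, Hoeffding's inequality given $\mathcal O$ yields
$$\mathbb P\{\mathrm{KL}(B^\circ)>\varepsilon\}\le2e^{-L},\qquad\varepsilon=v/2+\sqrt{2vL}\le C\delta\sqrt{NL}.$$
By Lemma 2, the same probability for $B$ is at most $Ce^{-L}$. There are at most $np$ pairs $(k,j)$, so a union bound in (2) completes the proof. ∎

### A.3 Proof of Theorem 2

Fix $k$ and $j\in\mathcal H_0$. Antisymmetry gives $N^{-1/2}s_j(\boldsymbol z_t)=h_tB_t$, where $h_t$ is a function of $o_t$ and $|h_t|\le N^{-1/2}$. The unordered data and all $U_l^k$ with $l\ne j$ are $\mathcal O$-measurable. So there is an $\mathcal O$-measurable function $F:\mathbb R^d\to[0,1]$ with
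$$e_j(W^k)/p=F(U_j^k),\qquad e_j((W^k)^{(j)})/p=F(-U_j^k).$$

*Step 1: smoothing.* Let $f(x)=\mathbb E_GF(x+\sigma G)+e^{-L}$ with $G\sim N(0,I_d)$. For a unit vector $v$,
$$v^T\nabla f(x)=\sigma^{-1}\mathbb E_G[F(x+\sigma G)\,v^TG],\qquad v^T\nabla^2f(x)v=\sigma^{-2}\mathbb E_G\big[F(x+\sigma G)\{(v^TG)^2-1\}\big].$$
Apply Hölder's inequality with exponents $L/(L-1)$ and $L$. Since $0\le F\le1$ and $f^{1-1/L}\le ef$,
$$|\nabla f|\le C\sqrt L\,f/\sigma,\qquad\|\nabla^2f\|_{op}\le CLf/\sigma^2.\tag{A.1}$$
Thus $\log f$ is $C\sqrt L/\sigma$-Lipschitz. As $\sigma^2\ge L/N$, it follows that $f(y)\le Cf(x)$ whenever $|y-x|\le2N^{-1/2}$.

*Step 2: interpolation.* For $u\in[0,1]$, let the $\xi_t$ be i.i.d. signs with mean $u$, independent of everything else. Put
$$x=\sum_th_tB_t\xi_t,\qquad x^t=x-h_tB_t\xi_t,\qquad g(u)=\mathbb Ef(x).$$
Let $\partial_t=\{f(x^t+h_t)-f(x^t-h_t)\}/2$, which does not involve $B_t$. Differentiating the law of $\xi$ gives
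$$g'(u)=\sum_t\mathbb E(B_t\partial_t)=\sum_t\mathbb E(m_t\partial_t).$$
We have $\partial_t=\frac12\int_{-1}^1h_t^T\nabla f(x^t+sh_t)\,ds$, and the segment of integration lies within $2N^{-1/2}$ of $x$. Step 1 therefore gives $|\partial_t-h_t^T\nabla f(x)|\le CLf(x)/(N\sigma^2)$. Using (A.1) again,
$$|g'(u)|\le C\,\mathbb E\{f(x)\,\Xi\},\qquad\Xi=\frac{\sqrt L}{\sigma}\Big|\sum_th_tm_t\Big|+\frac{L}{N\sigma^2}\sum_t|m_t|.$$

*Step 3: integration.* The assumption $\varepsilon_0\le1$ implies $\theta\le1/L\le1/(2e)$. By Lemma 3 and $L/N\le\sigma^2\le1$, we have $\Xi\le C\varepsilon_0$ except with probability $(N+2)e^{-L}$. Also $\Xi\le2N$ and $f\le2$ always. Thus
$$|g'(u)|\le C\varepsilon_0g(u)+CN^2e^{-L}.$$
By Grönwall's inequality, each of $g(0)$ and $g(1)$ is at most $1+C\varepsilon_0$ times the other, plus $CN^2e^{-L}$.

The same holds with $F(-\,\cdot)$ in place of $F$. Both choices give the same $g(0)$, because at $u=0$ the vector $x+\sigma G$ is symmetric given $\mathcal O$. Consequently
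$$\mathbb EF(U_j^k)\le(1+C\varepsilon_0)\,\mathbb EF(-U_j^k)+CN^2e^{-L}.$$
Since $pN^2e^{-L}\le1/(np)$, Lemma 1(iii) finishes the proof. ∎

### A.4 Proof of Theorem 3

*Part (a).* Fix $k$ and $j\in\mathcal H_0$. Let $D_t=X_{tj}-\widetilde X_{tj}$. Let $V_t$ collect $X_{tj}+\widetilde X_{tj}$ and the remaining entries of the row, linearly transformed to have identity covariance. Rescale $D_t$ so that
$$D_t=\beta^TV_t+\epsilon_t,\qquad\epsilon_t\sim N(0,1)\text{ independent of }V_t.$$
The swap sends $(D_t,V_t)$ to $(-D_t,V_t)$. Hence $\ell_t=2D_t\beta^TV_t$, so $\mathbb E\ell_t=2|\beta|^2$ and $|\beta|\le\delta_0$.

Each $(\epsilon_t,V_t)$ is a standard Gaussian vector. The independent knockoff noise adds variance without changing covariances across time. So the cross-covariance of rows $t\ne t'$ has operator norm at most $R_{tt'}$. The covariance of the stacked vector $(\epsilon,V)$ is therefore within $\|R\|_{op}\le1/2$ of the identity in operator norm. Moreover, $M=\mathrm{Cov}(\epsilon,V)$ satisfies $\|M\|_F\le\|R\|_F$ and $\|M\|_{op}\le\|R\|_{op}$.

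Given $V$, we have $D\sim N(\mu,\Omega)$, where the Schur complement $\Omega$ satisfies $\Omega\succeq I/2$ and
$$\mu=\{M\,\mathrm{Cov}(V)^{-1}+I\otimes\beta^T\}V.$$
Thus $y=\Omega^{-1/2}\mu$ can be written as $HZ$, with $Z$ standard Gaussian and
$$\|H\|_F\le2(\|R\|_F+\delta_0\sqrt N),\qquad\|H\|_{op}\le2(\|R\|_{op}+\delta_0).$$
By Gaussian concentration, except with probability $p^{-2}$,
$$|y|\le\|H\|_F+2\|H\|_{op}\sqrt{\log p}\le4\Gamma'/\sqrt{\log p}.$$

The log ratio of the subsample density before and after the swap is
$$\Lambda=2\mu^T\Omega^{-1}D=2|y|^2+2y^TZ',$$
where $Z'=\Omega^{-1/2}(D-\mu)$ is standard Gaussian and independent of $V$. Except with probability $p^{-2}$, $y^TZ'\le2|y|\sqrt{\log p}$. Since $32\Gamma'^2+16\Gamma'\le32\Gamma'$, we get $\mathbb P(\Lambda>32\Gamma')\le2p^{-2}$. A change of variables by the swap now gives
$$\mathbb Ee_j(W^k)\le e^{32\Gamma'}\,\mathbb Ee_j((W^k)^{(j)})+p\cdot2p^{-2}.$$
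Lemma 1(iii) proves (a).

*Part (b).* Choose disjoint sets $J_1,\dots,J_{q+1}$ of $\lfloor p^\zeta\rfloor$ features each, and an integer $m_0\ge\max(1/\tau_1,2/\tau^*)$. Let $\Sigma$ be the covariance matrix of one covariate column in subsample $k$. For $j\in J_k$, with column $X_j$ and knockoff column $\widetilde X_j$, put
$$\Lambda_j=\tfrac12\big\{X_j^T(I-\Sigma^{-1})X_j-\widetilde X_j^T(I-\Sigma^{-1})\widetilde X_j\big\}.$$
Set $W_j^k=\Lambda_j$ for the $m_0$ indices in $J_k$ with the largest $|\Lambda_j|$, and $W_j^k=0$ for all other indices. This rule has the sign-flip property. The $\Lambda_j$ are i.i.d., and each is the log density ratio for its swap. Hence
$$\mathbb P\big(\Lambda_j\le0\ \big|\ |\Lambda_l|:l\in J_k\big)\le e^{-|\Lambda_j|}.\tag{A.2}$$

Let $\lambda_i$ be the eigenvalues of $\Sigma$. In its eigenbasis, let $S_i$ and $D_i$ be the coordinates of $(X_j+\widetilde X_j)/\sqrt2$ and $(X_j-\widetilde X_j)/\sqrt2$. The pairs $(S_i,D_i)$ are independent, and
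$$\Lambda_j=\sum_i(1-\lambda_i^{-1})S_iD_i,\qquad\mathrm{Var}(S_i)=\frac{1+\lambda_i}2,\qquad\mathrm{Var}(D_i\mid S_i)=\frac{2\lambda_i}{1+\lambda_i}.$$
Given $S$, the variable $\Lambda_j$ is therefore Gaussian with variance $\mathcal V=\sum_i\omega_iZ_i^2$. Here the $Z_i$ are i.i.d. standard normal and $\omega_i=(\lambda_i-1)^2/\lambda_i\ge\frac12\min\{1,(\lambda_i-1)^2\}$. As $R$ is a principal submatrix of $\Sigma-I$,
$$\sum_i\omega_i\ge\tfrac12\min(1,\|R\|_F^2),\qquad\omega_*:=\max_i\omega_i\ge\tfrac12\min(1,\|R\|_{op}^2).\tag{A.3}$$

We next find $v$ with $v\log p\to\infty$ and $\mathbb P(\mathcal V\ge v)\ge p^{-o(1)}$. There are two cases.

- If $\|R\|_F\sqrt{\log p}\ge\Gamma/2$, take $v=\frac12\sum_i\omega_i$. Since $\mathbb E\mathcal V^2\le3(\mathbb E\mathcal V)^2$, the Paley–Zygmund inequality gives $\mathbb P(\mathcal V\ge v)\ge1/12$.
- Otherwise $\|R\|_{op}\log p\ge\Gamma/2$. Take $v=\sqrt{\omega_*}$. Then $\mathbb P(\mathcal V\ge v)\ge\mathbb P(Z_1^2\ge1/v)=p^{-o(1)}$.

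A nonzero mean only increases a two-sided Gaussian tail. So for every fixed $x>0$,
$$\mathbb P(|\Lambda_j|>x)\ge p^{-o(1)}\,\mathbb P(|Z_1|>x/\sqrt v)=p^{-o(1)}.$$
Since $\#J_k=\lfloor p^\zeta\rfloor$, the $m_0$th largest $|\Lambda_j|$ tends to infinity in probability, uniformly in $k$.

Call subsample $k$ *good* if all $m_0$ retained statistics are positive. By (A.2), each subsample is good with probability tending to one, uniformly in $k$. By Markov's inequality, at least half of the subsamples are good with probability tending to one.

In a good subsample, $m_0\ge1/\tau_1$ implies $e_j(W^k)=p$ for the retained indices. Since the $J_k$ are disjoint, at least $m_0(q+1)/2\ge(q+1)/\tau^*$ features then have $\bar e_j\ge p/(q+1)$. This forces $\widehat S\ne\emptyset$, and so $\mathrm{FDP}=1$.

*Part (c).* The Hellinger affinity of $N(0,\Sigma)$ and $N(0,I)$ is $\prod_i(1+\omega_i/4)^{-1/4}$. For the $p$ independent columns it is at most $(1+\sum_i\omega_i/4)^{-p/4}$, which tends to zero by (A.3). The TV distance is at least one minus the affinity. ∎

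### A.5 Proof of Proposition 1

*Part (a).* Here $t$ denotes original time. Regard $i=(t,j)$ as a site. Given all other sites, $X_{tj}$ has a $\nu$-density $f_i(u\mid x)$ proportional to
$$\exp\Big[u\eta_{t-1,j}+\sum_l\{X_{t+1,l}\eta_{tl}-\psi(\eta_{tl})\}\Big],$$
where $\eta_{tl}$ is evaluated at $X_{tj}=u$. Note that $0\le\psi''\le1/4$. Changing one other site $i'$ therefore changes the exponent by a function of $u$ whose oscillation is at most
$$J_{ii'}=\begin{cases}|A_{jl}|,&i'=(t-1,l),\\|A_{lj}|,&i'=(t+1,l),\\\frac14\sum_l|A_{lj}A_{lj'}|,&i'=(t,j'),\end{cases}$$
with $J_{ii'}=0$ for all other sites. Thus $\sum_{i'}J_{ii'}\le2\alpha+\alpha^2/4=4\rho$.

Such a change moves $\log f_i$ by at most $J_{ii'}$. It moves the law by at most $J_{ii'}/4$ in TV. Indeed, along the exponential path between the two laws, the derivative of a probability is the covariance of an indicator with a function of oscillation at most $J_{ii'}$.

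Now fix $i_0=(t,j)$. Freeze $Y_t$, $\boldsymbol x_{t,-j}$, and all *far* sites, meaning those at time distance at least $q$ from $t$. Consider two values of the far sites. On the finitely many free sites, run the two random-scan Gibbs samplers with each update maximally coupled. The densities are bounded below, so the coupled chain satisfies Doeblin's condition. Its invariant law is a coupling of the two conditional laws.

By invariance, the disagreement probabilities satisfy $d_i\le\sum_{i'}J_{ii'}d_{i'}/4$ at every free site. They vanish at the frozen sites of row $t$. Since $J$ links only equal or adjacent times, iteration gives $d_i\le\rho^{q-1}$ for all sites at times $t-1$, $t$ and $t+1$.

Given the frozen sites, the density of $X_{tj}$ at $u$ is the mean of $f_{i_0}(u\mid x)$. The two such densities differ by at most
$$\sup_xf_{i_0}(u\mid x)\sum_{i'}J_{i_0i'}d_{i'}\le4e^4\rho^q\inf_xf_{i_0}(u\mid x).$$
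Their ratio is thus at most $\chi=1+4e^4\rho^q$.

The other rows of the subsample depend only on far sites and independent randomness. So the density of $X_{tj}$ given $(Y_t,\boldsymbol x_{t,-j})$ is a mixture of the densities above, whether or not we also condition on those rows. The ratio of the two mixtures lies in $[\chi^{-1},\chi]$. The knockoff $\widetilde{\boldsymbol x}_t$ is drawn from $\kappa$ in both cases. By Bayes' rule, revealing the other rows multiplies $\mathbb P(B_{tj}=b\mid o_{tj})$ by a factor in $[\chi^{-2},\chi^2]$. Hence $\theta\le\chi^2-1\le C\rho^q$.

*Part (b).* Use the notation of the proof of Theorem 3(a). Exact knockoffs give $\beta=0$ and $a_t=0$. Given $V$ and $(D_s)_{s\ne t}$, we have $D_t\sim N(\bar\mu_t,v_t)$ with $v_t\ge1/2$ and $\mathrm{Var}(\bar\mu_t)\le2\|R\|_{op}^2$. Thus $m_t=\tanh(|D_t|\bar\mu_t/v_t)$, and
$$\|m_t\|_L\le2\|D_t\|_{2L}\|\bar\mu_t\|_{2L}\le4\sqrt2\,L\|R\|_{op}.\qquad∎$$

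## B Some key lemmas

### B.1 Lemma 1 and its proof

**Lemma 1.** *(i) For every $w\in\mathbb R^p$, $\sum_je_j(w^{(j)})\le p$.*

*(ii) $\mathrm{FDP}\le\tau^*p^{-1}\sum_{j\in\mathcal H_0}\bar e_j$.*

*(iii) Let $A,\eta\ge0$. If $\mathbb Ee_j(W^k)\le A\,\mathbb Ee_j((W^k)^{(j)})+p\eta$ for all $k$ and all $j\in\mathcal H_0$, then $\mathrm{FDR}\le\tau^*(A+p\eta)$.*

*Proof.* Suppose $e_j(w^{(j)})>0$. Then $w_j<0$ and $T(w^{(j)})\le|w_j|$. For $0<t\le|w_j|$, the criterion defining $T(w^{(j)})$ reads
$$\#\{l:w_l\le-t\}\le\tau_1\big(1+\#\{l:w_l\ge t\}\big),$$
which does not involve $j$. All such indices $j$ therefore share one threshold $T_0$. Each has $w_j\le-T_0$ and $e_j(w^{(j)})=p/\#\{l:w_l\le-T_0\}$. This proves (i).

Every $j\in\widehat S$ satisfies $1/\#\widehat S\le1/\widehat k\le\tau^*\bar e_j/p$, which gives (ii). Part (iii) follows from (i) and (ii). ∎

### B.2 Lemma 2 and its proof

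**Lemma 2.** *Assume $\theta\sqrt{NL}\le1/3$. Given $\mathcal O$, let $B^\circ$ have independent $\pm1$ entries with means $a_t$. Let $\phi$ be an $\mathcal O$-measurable function from sign vectors to $[0,1]$. Then each of $\mathbb E\phi(B)$ and $\mathbb E\phi(B^\circ)$ is at most $1+C\theta\sqrt{NL}$ times the other, plus $Ce^{-L}$. If $\theta=0$, they are equal.*

*Proof.* Let $P$ and $P^\circ$ be the laws of $(\mathcal O,B)$ and $(\mathcal O,B^\circ)$. Put $\mu_t=\mathbb E(B_t\mid\mathcal O,B_1,\dots,B_{t-1})$, with $\mu_t=a_t$ on histories of conditional probability zero. Then
$$\frac{dP}{dP^\circ}=\prod_t(1+y_t),\qquad y_t=\frac{b_t(\mu_t-a_t)}{1+a_tb_t},\qquad|y_t|\le u_t:=\frac{|\mu_t-a_t|}{1-|a_t|}.$$
The $u_t$ are predictable, and the $y_t$ are martingale differences under $P^\circ$. Since $\mu_t$ is a conditional expectation of $m_t$, Jensen's inequality gives $\|u_t\|_L\le\theta$ under $P$. This settles the case $\theta=0$.

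Otherwise put $v=e^2N\theta^2\le1/4$. Minkowski's and Markov's inequalities give $P(\sum_tu_t^2>v)\le e^{-L}$. Define
$$y_t'=y_t\mathbf 1\Big\{\sum_{s\le t}u_s^2\le v\Big\},\qquad M=\prod_t(1+y_t').$$
Then $M$ is the $P^\circ$-density of a probability law $P'$. This law agrees with $P$ on $\{\sum_tu_t^2\le v\}$, so $d_{TV}(P,P')\le e^{-L}$.

Let $S=\sum_ty_t'$. Applying Hoeffding's lemma conditionally at each step gives $\mathbb E^\circ e^{\lambda S}\le e^{\lambda^2v/2}$ for all real $\lambda$. Since $|y_t'|\le1/2$ and $\sum_ty_t'^2\le v$, we also have $S-v\le\log M\le S$.

Take $\varepsilon=v+\sqrt{2vL}$ and $\lambda=\varepsilon/v-1$. Then
$$P^\circ(M<e^{-\varepsilon})\le e^{-L},\qquad P'(M>e^\varepsilon)\le e^{-\lambda\varepsilon}\,\mathbb E^\circ e^{(1+\lambda)S}\le e^{-L+v/2}.$$
It follows that $\mathbb E'\phi\le e^\varepsilon\mathbb E^\circ\phi+2e^{-L}$ and $\mathbb E^\circ\phi\le e^\varepsilon\mathbb E'\phi+e^{-L}$. Replacing $P'$ by $P$ and using $e^\varepsilon\le1+C\theta\sqrt{NL}$ proves the lemma. ∎

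### B.3 Lemma 3 and its proof

**Lemma 3.** *Assume Conditions 1–3 and $\theta\le1/(2e)$. Let $h_t\in\mathbb R^d$ be a function of $o_t$ with $|h_t|\le N^{-1/2}$. With probability at least $1-(N+2)e^{-L}$,*
$$\Big|\sum_th_tm_t\Big|\le C(\theta\sqrt L+\delta\sqrt N)\quad\text{and}\quad\frac1N\sum_t|m_t|\le e(\theta+\delta).$$

*Proof.* Since $|a_t|\le|\ell_t|/2$, we have $\|a_t\|_L\le\delta$ and $\|m_t\|_L\le\theta+\delta$. By Minkowski's and Markov's inequalities, the second bound fails with probability at most $e^{-L}$.

For the first bound we use Theorem 2.1 of [16]. It states that, for $L>2$ and real martingale differences $d_t$,
$$\Big\|\sum_td_t\Big\|_L^2\le(L-1)\sum_t\|d_t\|_L^2.\tag{B.1}$$
Applying it to $G^Td_t$, with $G$ an independent standard Gaussian vector, extends it to $\mathbb R^d$.

The rows $Z_t=(o_t,B_t)$ form a Markov chain. So $m_t$ is a function of $(Z_{t-1},o_t,Z_{t+1})$, and
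$$\pi_t=\mathbb E(B_t\mid o_t,Z_1,\dots,Z_{t-1})$$
is a function of $(Z_{t-1},o_t)$. Missing neighbors are omitted at the endpoints. Since $\pi_t$ is a conditional expectation of $m_t$, we have $\|\pi_t-a_t\|_L\le\theta$.

Given $o_t$, every centered function of $B_t$ is a multiple of $B_t-a_t$. Also $\mathrm{Cov}(\pi_t,B_t\mid o_t)=\mathrm{Var}(\pi_t\mid o_t)$. Hence
$$\mathbb E(\pi_t-a_t\mid Z_t)=c_t(B_t-a_t),\qquad c_t=\frac{\mathrm{Var}(\pi_t\mid o_t)}{1-a_t^2}.$$
Because $|\pi_t-a_t|\le1+|a_t|$, we get $0\le c_t\le\mathbb E(|m_t-a_t|\mid o_t)/(1-|a_t|)$, and so $\|c_t\|_L\le\theta$. Therefore all $c_t\le1/2$, except with probability $N(2\theta)^L\le Ne^{-L}$.

Put $K_t=\pi_t-a_t-c_t(B_t-a_t)$ and $\iota_t=\mathbf 1\{c_t\le1/2\}/(1-c_t)$, with $\iota_t=0$ when $c_t>1/2$. Whenever $c_t\le1/2$, we have the identity
$$m_t=a_t+(m_t-\pi_t)+\iota_tK_t+\iota_tc_t(B_t-\pi_t).$$
The last three terms have $\|\cdot\|_L$-norms at most $2\theta$, $8\theta$ and $4\theta$. After multiplication by $h_t$, each gives martingale differences:

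- The term $h_t(m_t-\pi_t)$ is centered given $(Z_s)_{s<t}$ and is determined by $(Z_s)_{s\le t+1}$. The even and the odd indices therefore each form a martingale difference sequence.
- The term $h_t\iota_tK_t$ is centered given $(Z_s)_{s\ge t}$, by the Markov property, and is determined by $(Z_s)_{s\ge t-1}$. These are martingale differences in reversed time.
- The term $h_t\iota_tc_t(B_t-\pi_t)$ is centered given $(Z_s)_{s<t}$ and is determined by $(Z_s)_{s\le t}$.

By (B.1), the three sums together have $\|\cdot\|_L$-norm at most $C\theta\sqrt L$. Also $\|\sum_th_ta_t\|_L\le\delta\sqrt N$. One more application of Markov's inequality, with failure probability $e^{-L}$, completes the proof. ∎
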